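# Minimax rates for recovering unknown spatial dependence from a single functional random field

Claude

*Autonomous unpublished manuscript*

**Abstract:** Spatial models for curves, including expectile models of financial risk, usually take the coordinates of the sites or a weight matrix as given. We estimate the spatial dependence from one curve per site, with no coordinates and an arbitrary unknown injective covariance operator for the curves. Consider a centered separable Gaussian field on $n$ sites whose spatial covariance has eigenvalues bounded away from zero and infinity. We prove that the entrywise minimax rate for this matrix, up to scale, is exactly $(\log n)^{3/2}/\sqrt n$. We also find the rate for curves of every finite dimension. For linear fields with summable coefficients and innovations with Gaussian-type concentration, a linear program estimates a whitened spatial covariance at rate $\sqrt{\log n/n}$, without separability. This gives a minimax estimator of a symmetric autoregressive weight matrix with absolute row sums bounded below one. If this matrix has bounded degree, the index is known and the link is Lipschitz, kernel estimation of the single index expectile keeps its one-dimensional rate under standard design and moment conditions.

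**Keywords:** functional spatial data; spatial weight matrix; matrix normal model; minimax rate; hat matrix; expectile regression

**Mathematics Subject Classification:** 62R20, 62H12, 62C20, 62G08

## 1. Introduction

In finance, economics and the environmental sciences, one often records a single curve at each of many dependent sites. For financial curves, geographical distance says little about which sites are dependent. This is the motivation of Elmezouar et al. [1], who study expectile regression with a functional single index. Their theory assumes a mixing field on a lattice. Their application filters the data with three prescribed weight matrices, and the results depend strongly on the choice. This raises a basic question: can the curves themselves reveal the spatial dependence? There are about $n^2/2$ spatial parameters, an unknown covariance operator, and only one realization.

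Functional geostatistics avoids the difficulty by using coordinates and stationarity [2,3]. Recent functional autoregressions estimate the strength of the dependence for given neighbors or weights [4,5]. In econometrics, unknown weights are estimated from repeated observations in a panel [6,7], or as functions of known distances [8].

The closest results concern the matrix normal model, with sites as rows. Efron [9] observed that column covariance leaks into estimates of row covariance. Zhou [10] estimates both from one matrix, assuming sparse inverses and bounded condition numbers. Her entrywise bound contains the factor $\|K\|_F/\operatorname{tr}K$, where $K$ is the column covariance, so it does not tend to zero for a fixed covariance operator. Hoff [11] showed that no nontrivial test of row independence is invariant under all linear changes of the columns when there are at least as many columns as rows. With fewer columns, he built tests from the hat matrix. Franks et al. [12] obtained nearly sharp operator norm rates for arbitrary factors, but consistency in that norm is impossible with one matrix.

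Our main result is the exact entrywise minimax rate for one Gaussian matrix with arbitrary column covariance and well-conditioned row covariance. It holds for any number of columns, including infinitely many. For curves, the unknown covariance operator costs exactly a factor $\log n$ compared with $n$ independent replicates of a scalar field. We then show that summable dependence removes this factor, also for non-Gaussian linear fields with light tails. Finally, we estimate symmetric autoregressive weights and use them in the filtering step of [1].

Several ingredients have earlier sources. Discarding columns, and the fact that columns beyond the $n$th do not help, appear in [12]. Deterministic approximations of resolvents and random projections are standard [13,14]. Extrapolation across sample sizes is the generalized jackknife [15], and our linear program is modeled on CLIME [16]. The lower bound uses the Hunt–Stein argument and Hoff's observation that a uniformly random eigenbasis is invisible. Its main new ingredient is a perturbation of that eigenbasis which moves one covariance entry much more than it moves the law of the data.

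Section 2 defines the models and estimators, and Section 3 states the results. Sections 4 and 5 discuss them. The proofs are in the Appendix.

## 2. Materials and methods

### 2.1. Spatio-functional framework

Let $\mathcal F$ be a separable Hilbert space of dimension $T\in\{1,2,\dots,\infty\}$, with a fixed orthonormal basis $(e_p)$, and put $d=\min(T,n)$. We observe $\mathcal X_1,\dots,\mathcal X_n\in\mathcal F$. The labels carry no geometric information. For $k\le d$, let $X_k$ be the $n\times k$ matrix of scores $\langle\mathcal X_i,e_p\rangle$, with rows $x_i^\top$, and set
$$R_k=(X_k^\top X_k)^{-1},\qquad P_k=X_kR_kX_k^\top .$$
The hat matrix $P_k$ is unchanged when $X_k$ is multiplied on the right by an invertible matrix. Estimators are given an arbitrary value when they are undefined.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $|\cdot|_{\max}$ for the operator, Frobenius and entrywise norms. The largest absolute row and column sums are $\|\cdot\|_\infty$ and $\|\cdot\|_1$. Fix $L\ge2$ and $0<\rho<1$. We consider three models.

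**Gaussian model.** The field is centered Gaussian and
$$\operatorname{Cov}(\langle\mathcal X_i,u\rangle,\langle\mathcal X_l,v\rangle)=\Sigma_{il}\langle Ku,v\rangle. \tag{2.1}$$
Here $K$ ranges over the set $\mathcal K$ of all injective covariance operators, and $\Sigma$ over
$$\mathcal S_n=\{\Sigma:\ \operatorname{tr}\Sigma=n,\ L^{-1}I\preceq\Sigma\preceq LI\}.$$
The trace condition fixes the scale.

**Linear model.** For a given $k$, the score vectors satisfy
$$x_i=m_i+\sum_{j=1}^N a_{ij}\varepsilon_j. \tag{2.2}$$
The vectors $m_i$ and the matrix $A=(a_{ij})$ are deterministic and unknown. The $\varepsilon_j\in\mathbb R^k$ are independent and centered, with unknown covariances $K_j$. Put
$$C_{il}=\operatorname{Cov}(x_i,x_l)=\sum_ja_{ij}a_{lj}K_j,\qquad \bar K=\frac1n\sum_iC_{ii}.$$
The target is the trace-covariance in the observed metric $R_k$:
$$\Gamma_{il}=\operatorname{tr}(R_kC_{il}),\qquad \Sigma^R=n\Gamma/\operatorname{tr}\Gamma .$$
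In the separable case $C_{il}=\Sigma_{il}\bar K$, we have $\Sigma^R=\Sigma$.

**Autoregressive model.** With i.i.d. centered curves $\epsilon_i$,
$$\mathcal X_i=\sum_lW_{il}\mathcal X_l+\epsilon_i. \tag{2.3}$$
Here $W$ belongs to the set $\mathcal W_n$ of symmetric matrices with zero diagonal and $\|W\|_\infty\le\rho$. Let $K_\epsilon$ be the covariance of the first $k$ scores of $\epsilon_1$. The observed scores may also contain a trend $m_i$ and independent centered measurement errors with known covariance $V\preceq LK_\epsilon$. This is (2.2) with $A=[(I-W)^{-1},\,I]$.

### 2.2. Estimators of the spatial dependence

In the Gaussian model, put
$$k_0=\min\Big(T,\Big\lfloor \frac n{12L}\Big\rfloor\Big),\qquad J=\Big\lceil\frac{\log n}{\log(n/(6Lk_0))}\Big\rceil .$$
If $k_0<12J^2\log n$, set $\widehat\Sigma=I$. Otherwise, let $\mathcal N$ be the set of integers in $[k_0/(4J^2),k_0]$. Choose weights minimizing $\sum_{k\in\mathcal N}|w_k|$ subject to $\sum_kw_kp(k)=p(0)$ for all polynomials $p$ of degree at most $J$. Define
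$$\widehat\Sigma=\sum_{k\in\mathcal N}w_k\,\frac nk\,P_k. \tag{2.4}$$

In the linear model, solve the linear program
$$\widehat\Gamma\in\arg\min_{\|G\|_\infty\le1/2}|P_k-G(I-P_k)|_{\max}, \tag{2.5}$$
and set $\widetilde\Sigma=n\widehat\Gamma/\operatorname{tr}\widehat\Gamma$. In the autoregressive model, take
$$(\widehat W,\widehat\tau)\in\arg\min_{W'\in\mathcal W_n,\ \tau'\ge0}\big|\tau'(I-W')^{-2}+\operatorname{tr}(R_kV)I-\widehat\Gamma\big|_{\max}. \tag{2.6}$$

### 2.3. The single index expectile with estimated weights

Suppose that (2.3) is observed without trend or errors, together with responses $Y=WY+\zeta$. The pairs $(\epsilon_i,\zeta_i)$ are i.i.d. As in the theory of [1], the index $\theta\in\mathcal F$ is given. Put $U_i=\langle\theta,\epsilon_i\rangle$ and $\psi(v)=|q-\mathbb 1_{v<0}|\,v$, where $0<q<1$. We assume that the conditional $q$-expectile [17] of $\zeta_i$ is a function $\xi_q(U_i)$, that is,
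$$\mathbb E[\psi(\zeta_i-\xi_q(U_i))\mid\epsilon_i]=0 .$$
Let $\widehat Y=(I-\widehat W)Y$ and $\widehat U=(I-\widehat W)(\langle\theta,\mathcal X_i\rangle)_{i\le n}$. For a kernel $H$ and a bandwidth $h$, define $\widehat\xi_q(u)$ as the root $t$ of
$$\sum_iH(|\widehat U_i-u|/h)\,\psi(\widehat Y_i-t)=0 .$$

## 3. Results

The Gaussian model needs no further assumptions. For the other two we use the following conditions.

**(H1)** $N\le Ln$, $\|A\|_\infty\le L$ and $\|A\|_1\le L$.

**(H2)** $\bar K$ is invertible. For every $j$, the vector $z=\bar K^{-1/2}\varepsilon_j$ satisfies, for all unit $u$, symmetric $M$ and $t\ge1$,
$$\Pr(|u^\top z|>L\sqrt t)\le2e^{-t},$$
$$\Pr\big(|z^\top Mz-\mathbb Ez^\top Mz|>L(\sqrt t\|M\|_F+t\|M\|)\big)\le2e^{-t}.$$

**(H3)** $(u^\top m_i)^2\le (L/n)\sum_l(u^\top m_l)^2$ for all $i$ and all $u\in\mathbb R^k$.

**(H4)** The law of $(\epsilon_1,\zeta_1)$ does not depend on $n$, $U_1$ is sub-Gaussian, and $\mathbb E[\zeta_1^2\mid\epsilon_1]\le L$. The function $\xi_q$ is Hölder of order $\beta\in(0,1]$, and $L^{-1}\mathbb 1_{[0,1]}\le H\le L\mathbb 1_{[0,1]}$.

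### 3.1. Comments on the assumptions

Condition (H1) is the usual summability condition of spatial econometrics. It holds in (2.3) when $L\ge2/(1-\rho)$. Condition (H2) holds, for suitable $L$, if the innovations have independent, uniformly sub-Gaussian standardized Karhunen–Loève scores and each $K_j$ is bounded by a fixed multiple of $\bar K$. It places no restriction on the eigenvalues of $\bar K$. Condition (H3) allows any common mean curve. It also allows finitely many factor curves of any size, provided the loadings are bounded and their empirical second moment matrix is bounded below.

Below, $c,C,c_0,C_0$ are positive constants depending only on $L$ and $\rho$, and $n\ge n_0(L,\rho)$.

### 3.2. Convergence rates

Define
$$r_{n,T}=\min\left\{1,\ \sqrt{\frac{\log n}{d}}\;\frac{\log n}{\log(en/d)}\right\},\qquad d=\min(T,n).$$

**Theorem 1.** *In the Gaussian model, for every $T\in\{1,2,\dots,\infty\}$:*

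*(i) The estimator (2.4) satisfies*
$$\sup_{\Sigma\in\mathcal S_n,\,K\in\mathcal K}\Pr\big(|\widehat\Sigma-\Sigma|_{\max}>Cr_{n,T}\big)\le n^{-2}.$$

*(ii) Every estimator $\Sigma^*$ based on the complete curves satisfies*
$$\sup_{\Sigma\in\mathcal S_n,\,K\in\mathcal K}\Pr\Big(\max_{i\ne l}|\Sigma^*_{il}-\Sigma_{il}|\ge cr_{n,T}\Big)\ge\frac12 .$$

The minimax rate is therefore $(\log n)^{3/2}/\sqrt n$ for all $T\ge n$. Uniformly consistent estimation is possible if and only if $T/\log n\to\infty$. Since the probabilities in (i) are summable, the convergence is almost complete.

**Theorem 2.** *In the linear model, assume (H1)–(H3) and $C_0\log n\le k\le c_0n$. With probability at least $1-n^{-2}$,*
$$|\widetilde\Sigma-\Sigma^R|_{\max}\le C\sqrt{\log n/k}.$$

**Theorem 3.** *(i) In the autoregressive model, under the conditions of Theorem 2, with probability at least $1-n^{-2}$,*
$$|\widehat W-W|_{\max}\le C\sqrt{\log n/k}.$$

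*(ii) Suppose that the $\epsilon_i$ are Gaussian with covariance $K\in\mathcal K$, and that there is no trend or measurement error. Every estimator $W^*$ based on the complete curves satisfies*
$$\sup_{W\in\mathcal W_n,\,K\in\mathcal K}\Pr\big(|W^*-W|_{\max}\ge c\min\{1,\sqrt{\log n/d}\}\big)\ge\frac12 .$$

For $T\ge C_0\log n$, the two bounds match when $k=\min(T,\lfloor c_0n\rfloor)$.

**Theorem 4.** *In the setting of Section 2.3, let $T=\infty$ and $k=\lfloor c_0n\rfloor$, and assume (H1), (H2) and (H4). Suppose that $W$ has at most $s$ nonzero entries per row, and impose the same restriction in (2.6). Fix $u$ and put $\phi(h)=\Pr(|U_1-u|\le h)$. If $s\log n/\sqrt n=o(h)$ and $n\phi(h/2)\to\infty$, then*
$$\widehat\xi_q(u)-\xi_q(u)=O_P\left(h^\beta+\frac1{\sqrt{n\phi(h/2)}}+s\sqrt{\frac{\log n}n}\right).$$

The first two terms are the usual ones for known $W$. If $\phi(h)\asymp h$, $s$ is bounded and $\beta>1/2$, the choice $h=n^{-1/(2\beta+1)}$ gives the one-dimensional rate $n^{-\beta/(2\beta+1)}$.

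Theorems 2–4 rest on an approximate equation that is linear in $\Gamma$.

**Proposition 3.1.** *Under the conditions of Theorem 2, with probability at least $1-n^{-2}$,*
$$|P_k-\Gamma(I-P_k)|_{\max}\le C\frac{\sqrt{k\log n}}n,\qquad \|\Gamma\|_\infty\le \frac{Ck}n\le\frac12,\qquad \operatorname{tr}\Gamma\ge ck .$$

## 4. Discussion

### 4.1. The cost of the unknown covariance operator

If $K$ is known and $T=\infty$, the standardized Karhunen–Loève scores are infinitely many independent $N(0,\Sigma)$ vectors. They determine $\Sigma$ exactly, so the whole error in Theorem 1 is then due to $K$.

The proof shows where the extra logarithm comes from. The matrix $(n/k)P_k$ is a noisy value, at $k/n$, of an analytic function whose value at zero is $\Sigma$. When $d=n$, removing the bias requires polynomials of degree about $\log n$. Evaluating such a polynomial at an endpoint multiplies the noise by its degree. Part (ii) shows that no estimator avoids this loss.

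### 4.2. Vicinity sets without coordinates

In (2.1), the variance of $\langle\mathcal X_i,\mathcal X_l\rangle$ is $(\Sigma_{ii}\Sigma_{ll}+\Sigma_{il}^2)\operatorname{tr}K^2$, which does not decrease with $n$. The trace-variogram reduces this variance by averaging over pairs at equal distance, so it presupposes the geometry.

Theorem 2 needs no such averaging. Suppose that for each $i\ne l$, either $C_{il}=0$, or $C_{il}\succeq\kappa\bar K$, or $C_{il}\preceq-\kappa\bar K$. Then $\Sigma^R_{il}$ is zero in the first case and has modulus at least $\kappa$ in the others. If $\kappa>2C\sqrt{\log n/k}$, the sets $\{l\ne i:|\widetilde\Sigma_{il}|>\kappa/2\}$ are exactly the true neighborhoods, for all sites at once, with probability at least $1-n^{-2}$.

## 5. Conclusions

In the models studied here, one curve per site is enough to estimate the spatial dependence entry by entry. The exact rate is $(\log n)^{3/2}/\sqrt n$ for well-conditioned separable Gaussian fields, and $\sqrt{\log n/n}$ for summable symmetric autoregressions.

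The results have limits. These two rates use a number of scores proportional to $n$. With measurement errors, $k$ is restricted by $V\preceq LK_\epsilon$, and our bound is $\sqrt{\log n/k}$. The lower bounds range over all of $\mathcal K$, and smaller classes may allow faster rates. The minimization (2.6) is not convex. Heavy-tailed curves, asymmetric weights and an unknown index are not covered.

## Appendix

We use the following standard facts.

**(F1)** [18] The smallest singular value of an $a\times b$ standard Gaussian matrix, $a\ge b$, is at least $\sqrt a-\sqrt b-t$ with probability at least $1-2e^{-t^2/2}$. With the same probability, an $\ell$-Lipschitz function of a standard Gaussian vector is within $\ell t$ of its mean.

**(F2)** (Hanson–Wright [19]) If $z$ has independent, centered, uniformly sub-Gaussian coordinates, then $|z^\top Mz-\mathbb Ez^\top Mz|\le C(\sqrt t\|M\|_F+t\|M\|)$ with probability at least $1-2e^{-t}$.

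**(F3)** (Fano [20]) For any laws $\mathbb P_0,\mathbb P_1,\dots,\mathbb P_m$, a test among the last $m$ has average success probability at most $(\max_i\mathrm{KL}(\mathbb P_i\|\mathbb P_0)+\log2)/\log m$.

**(F4)** (Reiter's condition [21]) Let $\mathcal C$ be a compact subset of a solvable locally compact group, and let $\eta>0$. There is a random group element $B$ such that, for every $U\in\mathcal C$, the laws of $UB$ and $B$ are within $\eta$ in total variation.

The coordinate vectors of $\mathbb R^n$ are $f_1,\dots,f_n$. Put
$$\delta=\frac{\sqrt{k\log n}}n,\qquad \varphi_\lambda(y)=\frac{\lambda y}{1+(\lambda-1)y}.$$
For $\lambda\in[1/L,L]$, the function $\varphi_\lambda$ maps $[0,1]$ onto itself, with derivative in $[1/L,L]$. If $\Sigma$ has eigenvalues $\lambda_j$, let $y_k\in[0,1]$ solve $\sum_j\varphi_{\lambda_j}(y_k)=k$, and put $\Phi(y)=y\Sigma(I+y(\Sigma-I))^{-1}$.

Take independent vectors $z_1,\dots,z_n$, with law $N(0,\Sigma)$ for $l\le d$ and $N(0,I)$ for $l>d$. Their Gram–Schmidt orthonormalization $Q=(q_1,\dots,q_n)$ is called the *frame* of $\Sigma$. Its law is unchanged by rescaling $\Sigma$ or changing the signs of columns. For orthogonal $O$, the frame of $O\Sigma O^\top$ has the law of $OQ$.

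Theorem 1 follows from three lemmas, which are proved after it.

**Lemma 1.** *Let $L^{-1}I\preceq\Sigma\preceq LI$, and let $P_k$ be the hat matrix of $\Sigma^{1/2}Z$, where $Z$ is $n\times k$ standard Gaussian and $k\ge\log n$.*

*(a) If $\Sigma$ is diagonal and $k\le n-n^{0.9}$, then with probability at least $1-n^{-10}$,*
$$\max_j|(P_k)_{jj}-\varphi_{\lambda_j}(y_k)|\le Cn\sqrt{k\log n}/(n-k)^2 .$$

*(b) If $k\le n/24$, then $|P_k-\Phi(y_k)|_{\max}\le C\delta$ with probability at least $1-n^{-4}$.*

**Lemma 2.** *For every $n$ and $\eta>0$, there are a prior on $\mathcal K$ and a Markov kernel with the following property. For every $\Sigma$ with spectrum in $[1/2,2]$, the law (2.1), averaged over the prior, is within $\eta$ in total variation of the kernel applied to the frame of $\Sigma$.*

**Lemma 3.** *There is an absolute constant $c_1>0$ such that the following holds for large $n$. Suppose that*
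$$J_0=\Big\lfloor\frac{\log n}{400\log(en/d)}\Big\rfloor\ge1,\qquad\text{and put}\quad\kappa=c_1J_0\sqrt{\frac{\log n}d}.$$
*There are diagonal matrices $\Lambda$ and $F$ with*
$$I\preceq\Lambda\preceq2I,\qquad\|F\|\le n^{-0.48},\qquad\operatorname{tr}F=0,\qquad\operatorname{tr}(F\Lambda)=n\kappa,$$
*such that the frame of $\Lambda$ satisfies $\sum_l\mathbb E(q_l^\top Fq_l)^2\le(\log n)/10$.*

**Proof of Theorem 1(i).** We have $k_0\ge cd$ and $J\le C\log n/\log(en/d)$. If $k_0<12J^2\log n$, it follows that $r_{n,T}\ge c$, and $|I-\Sigma|_{\max}\le L$ suffices. Assume from now on that $k_0\ge12J^2\log n$.

*The weights.* Each point of $[0,k_0]$ is within $k_0/(3J^2)$ of $\mathcal N$. For a polynomial $p$ of degree at most $J$, Markov's inequality gives $\sup|p'|\le2J^2\sup|p|/k_0$ on this interval. Hence $|p(0)|\le\sup|p|\le3\max_{\mathcal N}|p|$. By the Hahn–Banach theorem, the weights exist and $\sum_k|w_k|\le3$.

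*The bias.* Put $a(y)=n^{-1}\operatorname{tr}\Phi(y)$. Since $\operatorname{tr}\Sigma=n$, for complex $|y|\le1/(4L)$,
$$|a(y)-y|=\Big|\frac{y^2}n\sum_j\frac{\lambda_j(\lambda_j-1)}{1+(\lambda_j-1)y}\Big|\le\frac{|y|}3 .$$
By Rouché's theorem, for $|t|<1/(6L)$ the equation $a(y)=t$ has exactly one root $y(t)$ in this disc. This root is analytic in $t$, with $|y(t)|\le3|t|/2$, $y'(0)=1$ and $y(k/n)=y_k$. Therefore $\Psi(t)=\Phi(y(t))/t$ is analytic, $\|\Psi(t)\|\le2L$ and $\Psi(0)=\Sigma$.

By Cauchy's estimates, on $[0,k_0/n]$ the function $\Psi$ is within $4L(6Lk_0/n)^J\le4L/n$ of its Taylor polynomial of degree $J$. Consequently,
$$\Big\|\sum_kw_k\Psi(k/n)-\Sigma\Big\|\le12L/n .$$

*The stochastic term.* The covariance of the first $k$ scores is invertible because $K$ is injective. By invariance, $P_k$ has the law in Lemma 1. Part (b) and a union bound give, with probability at least $1-n^{-3}$,
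$$\max_{k\in\mathcal N}\Big|\frac nkP_k-\Psi(k/n)\Big|_{\max}\le CJ\sqrt{\frac{\log n}{k_0}}\le Cr_{n,T}.$$
Combining the three bounds proves (i). □

**Proof of Theorem 1(ii).** By Lemma 2 with $\eta=1/10$, it suffices to show that every randomized estimator based on the frame fails with probability at least $3/4$ for some $\Sigma\in\mathcal S_n$ with spectrum in $[1/2,2]$. We use hypotheses indexed by $i\le\lfloor n/2\rfloor$. Let $J_*\ge1$ be an absolute constant, fixed below.

*Case $J_0<J_*$.* Here $r_{n,T}\le C\min\{1,\sqrt{\log n/d}\}$. Let
$$E_i=f_{2i-1}f_{2i}^\top+f_{2i}f_{2i-1}^\top,\qquad \Sigma^{(i)}=I+wE_i,\qquad w=\tfrac14\min\{1,\sqrt{\log n/d}\}.$$
The frame is a randomized function of $d$ independent $N(0,\Sigma^{(i)})$ vectors. Their divergence from standard Gaussian vectors is $-\frac d2\log(1-w^2)\le(\log n)/16$. An off-diagonal error below $w/2$ identifies $i$, so (F3) gives the claim.

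*Case $J_0\ge J_*$.* Take $\Lambda,F,\kappa$ from Lemma 3, and put $\bar\lambda=\operatorname{tr}\Lambda/n$ and $u_j^\pm=(f_{2j-1}\pm f_{2j})/\sqrt2$. Under hypothesis $i$, draw $v\sim N(0,I+F)$. Then draw $O$ uniformly among the orthogonal matrices with $O^\top u_i^+=v/|v|$, and set
$$\Sigma=O\Lambda O^\top/\bar\lambda .$$
This matrix has trace $n$ and spectrum in $[1/2,2]$.

We first check that the hypotheses are separated. We have $\mathbb E|v|^2=n$ and $\mathbb Ev^\top\Lambda v=n(\bar\lambda+\kappa)$. Given $v$, each of the other vectors $O^\top u_j^\pm$ has the law of a normalized standard Gaussian vector in $v^\perp$. By (F2), with probability tending to one, $(u_i^+)^\top\Sigma u_i^+$ is within $C_1\sqrt{\log n/n}$ of $1+\kappa/\bar\lambda$, and all the other values $(u_j^\pm)^\top\Sigma u_j^\pm$ are within this distance of $1$. Here $C_1$ is absolute. Now
$$2\Sigma_{2j-1,2j}=(u_j^+)^\top\Sigma u_j^+-(u_j^-)^\top\Sigma u_j^- .$$
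Take $J_*\ge16C_1/c_1$. Then $\Sigma_{2i-1,2i}$ exceeds every other $\Sigma_{2j-1,2j}$ by at least $\kappa/8$. An error below $\kappa/16$ therefore identifies $i$, and $\kappa\ge cr_{n,T}$.

It remains to bound the information. The observed frame is $OQ$, where $Q$ is an independent frame of $\Lambda$. Its law $\mathbb P_i$ is invariant under left multiplication by the stabilizer of $u_i^+$. Given $(OQ)^\top u_i^+=Q^\top v/|v|$, it thus has the same conditional law as under the Haar measure $\mathbb P_0$. By data processing,
$$\mathrm{KL}(\mathbb P_i\|\mathbb P_0)\le\mathrm{KL}\big(\mathcal L(Q^\top v)\,\|\,N(0,I)\big).$$

Given $Q$, the vector $Q^\top v$ is $N(0,I+M)$, with $M=Q^\top FQ$. Let $D$ be a diagonal matrix of independent random signs $\sigma_l$, and put $\nu_M=\mathbb E_DN(0,I+DMD)$. By sign invariance of the frame and convexity, the last divergence is at most $\mathbb E\log(1+\chi^2(\nu_M\|N(0,I)))$. Gaussian integration gives
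$$1+\chi^2(\nu_M\|N(0,I))=\mathbb E_D\det(I-MDMD)^{-1/2}.$$
Expanding the logarithm of the determinant bounds this by
$$\mathbb E_D\exp\Big(\frac12\sum_lM_{ll}^2+\frac12\sum_{l\ne l'}\sigma_l\sigma_{l'}M_{ll'}^2+n\|F\|^4\Big).$$
Since $\sum_{l,l'}M_{ll'}^4\le n\|F\|^4\to0$, (F2) shows that the exponential moment of the middle term tends to one, uniformly in $Q$. Hence
$$\mathrm{KL}(\mathbb P_i\|\mathbb P_0)\le\frac12\sum_l\mathbb EM_{ll}^2+o(1)\le\frac{\log n}{20}+o(1),$$
and (F3) completes the proof. □

**Proof of Lemma 1.** Write $X=\Sigma^{1/2}Z$, $R=(X^\top X)^{-1}$ and $P=P_k$.

(a) Let $Z_j^\top$ be the rows of $Z$. Put $R^{(j)}=(\sum_{i\ne j}\lambda_iZ_iZ_i^\top)^{-1}$ and $h_j=Z_j^\top R^{(j)}Z_j$. The Sherman–Morrison formula gives $P_{jj}=\lambda_jh_j/(1+\lambda_jh_j)$.

Apply (F1), and then (F2) conditionally on $R^{(j)}$. With probability at least $1-n^{-10}$, for all $j$,
$$\|R^{(j)}\|\le b:=\frac{25Ln}{(n-k)^2},\qquad|h_j-\operatorname{tr}R^{(j)}|\le Cb\sqrt{k\log n}.$$
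Also $0\le\operatorname{tr}(R^{(j)}-R)\le b$, since this difference has rank at most one. With $y=\operatorname{tr}R/(1+\operatorname{tr}R)$, we obtain
$$|P_{jj}-\varphi_{\lambda_j}(y)|\le Cb\sqrt{k\log n}.$$
Summing over $j$, and using $\operatorname{tr}P=k$ and $\varphi_\lambda'\ge1/L$, gives $|y-y_k|\le Cb\sqrt{k\log n}$. This proves (a).

(b) In an eigenbasis of $\Sigma$, changing the signs of rows shows that $\mathbb EP$ is diagonal. Part (a) then gives $\|\mathbb EP-\Phi(y_k)\|\le C\delta$.

Let $\mathcal G$ be the set of $Z$ for which $\|R\|\le4L/n$ and all rows of $X$ have length at most $C\sqrt k$. By (F1) and (F2), $\Pr(\mathcal G)\ge1-n^{-10}$. For two matrices $Z,Z'$,
$$P-P'=XR(X-X')^\top(I-P')+(I-P)(X-X')R'X'^\top .$$
So each entry of $P$ is Lipschitz on $\mathcal G$, with constant $C\sqrt k/n$ for the Frobenius norm. Extend it to all $Z$ with the same constant and with values in $[-1,1]$. This changes its mean by at most $2n^{-10}$. Now (F1) and a union bound prove (b). □

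**Proof of Lemma 2.** Write $(z_1,\dots,z_d)=Q_dU$, where $Q_d=(q_1,\dots,q_d)$. The matrix $U$ belongs to the solvable group of upper triangular matrices with positive diagonal. Since $U^\top U$ lies between $1/2$ and $2$ times a standard Wishart matrix, some compact subset $\mathcal C$ of the group contains $U$ with probability at least $1-\eta/3$, for all $\Sigma$.

Take $B$ from (F4), with tolerance $\eta/3$ and independent of the $z_l$. Define the first $d$ columns of scores by $X_d=(z_1,\dots,z_d)B$. Given $B$, they follow (2.1) with column covariance $B^\top B$. The law of $X_d=Q_dUB$ is within $2\eta/3$ of that of $Q_dB$, which can be generated from the frame. This settles $T\le n$.

If $T>n$, define column $p>n$ as
$$2^{-p}(X_n\gamma_p+\eta_pz_p),$$
where $\gamma_p\sim N(0,I_n)$ and $z_p\sim N(0,\Sigma)$ are new independent vectors, and $0<\eta_p\le1$. Given $B$ and $(\gamma_p)$, the field follows (2.1), with an operator $K$ that does not depend on $\Sigma$. Its trace is almost surely finite. It is also injective: if $\langle Ku,u\rangle=0$, the coefficients of the $z_p$ force $u_p=0$ for $p>n$, and invertibility of $B$ then gives $u=0$. This defines the prior.

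Given $X_n$ alone, the later columns are independent with laws $N(0,4^{-p}(X_nX_n^\top+\eta_p^2\Sigma))$. The laws of $X_n$ are tight in the invertible matrices, uniformly in $\Sigma$. We may therefore choose $\eta_p$ so small that deleting $\eta_p^2\Sigma$ costs at most $2^{-p}\eta/3$ in expected total variation. After these deletions, all later columns can be generated from $X_n$ without knowing $\Sigma$. □

**Proof of Lemma 3.** In this proof write $J=J_0$ and $t_0=d/n$, and assume $c_1\le1$. All constants are absolute. Note that $J\ge1$ implies $t_0\ge n^{-1/400}$.

*Step 1: a function with a large slope at zero.* Let $\mathsf L_l$ be the Legendre polynomials, and put
$$g(u)=\frac{2-\mathsf L_J(1-2u)-\mathsf L_{J-1}(1-2u)}{2J^2},\qquad\text{so that}\quad g'(u)=\frac1{J^2}\sum_{l<J}(2l+1)\mathsf L_l(1-2u).$$
Then $g(0)=0$, $g'(0)=1$, $\int_0^1g'^2=J^{-2}$, and $|g|\le2J^{-2}$ on $[0,1]$. The absolute coefficients of $\mathsf L_l(1-2u)$ sum to $\mathsf L_l(3)\le6^l$, so those of $g$ sum to at most $6^J$.

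With $s_r=r/(J+1)$ for $1\le r\le J+1$, define
$$G(y)=\frac{\kappa\,t_0\,g(y/t_0)(1-y)}{\prod_r(1+s_ry)}.$$
Thus $G'(0)=\kappa$ and $G(1)=0$. For $y\ge0$, the denominator is at least $1$ and its logarithmic derivative is at most $J+1$. On $[0,t_0]$ we get $|G'(y)|\le\kappa(|g'(y/t_0)|+6/J)$, and hence
$$n\int_0^{t_0}G'^2\le\frac{49\,d\kappa^2}{J^2}=49c_1^2\log n,\qquad|G(y)|\le\frac{2\kappa t_0(1-y)}{J^2}. \tag{A.1}$$

*Step 2: the matrices.* The polynomial $p(y)=t_0g(y/t_0)(1-y)/y$ has degree $J$, and its absolute coefficients sum to at most $2(6/t_0)^J$. Partial fractions give
$$G(y)=\kappa\sum_r\frac{b_ry}{1+s_ry},\qquad b_r=\frac{s_r^J\,p(-1/s_r)}{\prod_{r'\ne r}(s_r-s_{r'})}.$$
The last denominator has modulus $(r-1)!\,(J+1-r)!/(J+1)^J\ge(2e)^{-J}$. So $|b_r|\le2(33/t_0)^J$.

Give $\Lambda$ the eigenvalue $1+s_r$ with multiplicity $n_r\ge n/(2J+2)$, where $\sum_rn_r=n$. Let $F$ equal $n\kappa b_r/(n_r(1+s_r))$ on that eigenspace. Then
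$$\frac1n\sum_jF_{jj}\,\varphi_{\lambda_j}(y)=G(y). \tag{A.2}$$
The value at $1$ and the derivative at $0$ give the two trace identities. Moreover, $(33/t_0)^Jt_0^{-1/2}\le n^{0.01}$ by the choice of $J$. For large $n$ this gives
$$\|F\|\le4(J+1)\kappa(33/t_0)^J\le n^{-0.48}.$$

*Step 3: the diagonal terms vary slowly.* Put $M_l=q_l^\top Fq_l$ and $n'=\lfloor n-n^{0.9}\rfloor$. The indices $l>n'$ contribute at most $2n^{0.9}\|F\|^2$ to $\sum_lM_l^2$.

For $l\le n'$, let $S_l=I-\sum_{i<l}q_iq_i^\top$. Let $\Lambda_l=\Lambda$ if $l\le d$, and $\Lambda_l=I$ otherwise. Given the earlier columns, $M_l=z^\top A_lz/z^\top B_lz$, where $z$ is standard Gaussian and
$$A_l=\Lambda_l^{1/2}S_lFS_l\Lambda_l^{1/2},\qquad B_l=\Lambda_l^{1/2}S_l\Lambda_l^{1/2}.$$
Put $\mu_l=\operatorname{tr}A_l/\operatorname{tr}B_l$. Both $|M_l|$ and $|\mu_l|$ are at most $\|F\|$, and
$$(M_l-\mu_l)\operatorname{tr}B_l=(z^\top A_lz-\operatorname{tr}A_l)-M_l(z^\top B_lz-\operatorname{tr}B_l).$$
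Both matrices have rank at most $n-l+1\le\operatorname{tr}B_l$. Therefore
$$\mathbb E(M_l-\mu_l)^2\le C\|F\|^2n^{-0.9}. \tag{A.3}$$
Since $S_l-S_{l+1}$ is a projection of rank one, we also have
$$|\mu_{l+1}-\mu_l|\le C\|F\|n^{-0.9}\qquad\text{for }l<d':=\min(d,n'). \tag{A.4}$$

*Step 4: averaging over blocks.* For $k\le d$, the matrix $P_k=\sum_{l\le k}q_lq_l^\top$ is the hat matrix of $(z_1,\dots,z_k)$. Lemma 1(a), with $L=2$, and (A.2) give
$$\|\operatorname{tr}(FP_k)-nG(y_k)\|_{L^2}\le C\|F\|n^{0.75} \tag{A.5}$$
for $\log n\le k\le d'$, and trivially for $k=0$.

Partition $\{1,\dots,d'\}$ into blocks $(k,k']$ with lengths between $n^{0.8}$ and $3n^{0.8}$. By (A.3) and (A.4), each $M_l$ in a block is within $C\|F\|n^{-0.1}$, in $L^2$, of the block average $\operatorname{tr}(F(P_{k'}-P_k))/(k'-k)$. By (A.5),
$$\Big\|M_l-\frac{n(G(y_{k'})-G(y_k))}{k'-k}\Big\|_{L^2}\le C\|F\|n^{-0.05}.$$
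For $\lambda\in[1,2]$ we have $\varphi_\lambda'\ge1/2$ and $\varphi_\lambda(y)\ge y$. Hence $y_{k'}-y_k\le2(k'-k)/n$ and $y_{d'}\le t_0$. The Cauchy–Schwarz inequality on each block now gives
$$\sum_{l\le d'}\mathbb EM_l^2\le4n\int_0^{t_0}G'^2+Cn^{0.9}\|F\|^2 .$$

If $d<n'$, the indices $d<l\le n'$ remain. Given $Q_d$, each such $q_l$ is uniform on the unit sphere of the orthogonal complement. So $M_l$ has the law of $M_{d+1}$. Since $\operatorname{tr}F=0$, we have $\mu_{d+1}=-\operatorname{tr}(FP_d)/(n-d)$. Using $1-y_d\le2(1-t_0)$ with (A.1), (A.3) and (A.5), we get
$$\|M_{d+1}\|_{L^2}\le4\kappa t_0/J^2+C\|F\|n^{-0.15}.$$
Adding the three ranges of indices,
$$\sum_l\mathbb EM_l^2\le Cc_1^2\log n+Cn^{-0.06}.$$
A sufficiently small $c_1$ completes the proof. □

**Proof of Theorem 2.** Work on the event of Proposition 3.1. Put $S=I-P_k$, $\mathcal E=P_k-\Gamma S$ and $\Delta=\widehat\Gamma-\Gamma$. Since $\Gamma$ is feasible in (2.5), we have $|\Delta S|_{\max}\le2|\mathcal E|_{\max}$ and $\|\Delta\|_\infty\le1$. The identity $(I+\Gamma)S=I-\mathcal E$ gives
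$$\Delta=\big(\Delta S+\Delta(I+\Gamma)^{-1}\mathcal E\big)(I+\Gamma).$$
Here $\|(I+\Gamma)^{-1}\|_\infty\le2$, and $\|I+\Gamma\|_1\le3/2$ by symmetry. Hence
$$|\widehat\Gamma-\Gamma|_{\max}\le6|\mathcal E|_{\max}\le C\delta. \tag{A.6}$$
Finally, $n^{-1}\operatorname{tr}\Gamma\ge ck/n$ and $|\Gamma|_{\max}\le Ck/n$. For $C_0$ large, $\operatorname{tr}\widehat\Gamma\ge\operatorname{tr}\Gamma/2$. Normalizing by the traces gives an error of at most $Cn\delta/k=C\sqrt{\log n/k}$. □

**Proof of Proposition 3.1.** Both $P=P_k$ and $\Gamma$ are invariant under linear changes of the score coordinates, so assume $\bar K=I$. Then $\|K_j\|\le C$ by (H2), and $\|A\|\le L$ by (H1). Write $X=X_k=\mathbf M+AE$, where $\mathbf M$ and $E$ have rows $m_i^\top$ and $\varepsilon_j^\top$. Let $\Pi$ be the projection onto the column space of $\mathbf M$. Condition (H3) says that $\Pi_{ii}\le L/n$, so $\operatorname{rank}\mathbf M\le L$.

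*Step 1: singular values.* Let $A'$ be $A$, or $A$ with one column set to zero, and let $X'=\mathbf M+A'E$. For a unit vector $u$, the coordinates of $Eu$ are independent and sub-Gaussian, and $\mathbb E|AEu|^2=n$. Removing one column and projecting out a space of dimension at most $L$ gives
$$\mathbb E|(I-\Pi)A'Eu|^2\ge n-C .$$
By (F2), with probability at least $1-4e^{-cn}$ we have $|Eu|^2\le Cn$ and $|(I-\Pi)A'Eu|^2\ge n/2$.

Take a union bound over $A'$ and over a net of the unit sphere with small constant mesh, which has at most $C^k$ points. If $c_0$ is small, then outside an exponentially small event, $\|E\|\le C\sqrt n$ and $|X'u|\ge|(I-\Pi)A'Eu|\ge c\sqrt n|u|$ for all $u$ and $A'$. It follows that $|\mathbf Mu|\le|X'u|+C\sqrt n|u|\le C|X'u|$.

With $R'=(X'^\top X')^{-1}$, condition (H3) now gives
$$\|R'\|\le\frac Cn,\qquad m_i^\top R'm_i=\sup_{u\ne0}\frac{(u^\top m_i)^2}{|X'u|^2}\le\frac Cn .$$
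By (H2), $\max_j|\varepsilon_j|^2\le Ck$ with probability at least $1-n^{-4}$. By (H1), the rows of $X'$ then satisfy $x_l'^\top R'x_l'\le Ck/n$. Consequently,
$$|R'x'_l|\le C\sqrt k/n,\qquad|m_i^\top R'x'_l|\le C\sqrt k/n. \tag{A.7}$$

*Step 2: removing one innovation.* Fix $j$, let $a_j$ be column $j$ of $A$, and write $X=X'+a_j\varepsilon_j^\top$. Put $R=R_k$ and $S=I-P$. Since $Sf_l=f_l-XRx_l$, the equation $X^\top Sf_l=0$ reads
$$X'^\top\big(f_l-X'Rx_l-a_j\,\varepsilon_j^\top Rx_l\big)+\varepsilon_j\,a_j^\top Sf_l=0 .$$
Multiplying by $\varepsilon_j^\top R'$ gives the exact identity
$$\big(1+\varepsilon_j^\top R'X'^\top a_j\big)\,\varepsilon_j^\top Rx_l=\varepsilon_j^\top R'x'_l+(\varepsilon_j^\top R'\varepsilon_j)\,a_j^\top Sf_l. \tag{A.8}$$

The matrix $X'$ is independent of $\varepsilon_j$. Apply (H2) conditionally with $t=10\log n$, and then use Step 1. Outside a further event of probability at most $n^{-4}$, for all $j$ and $l$,
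$$|\varepsilon_j^\top R'x'_l|\le C\delta,\qquad|\varepsilon_j^\top R'\varepsilon_j-\operatorname{tr}(R'K_j)|\le C\delta .$$
The first bound and (H1) give $|\varepsilon_j^\top R'X'^\top a_j|\le C\delta$. The matrix $R-R'$ has rank at most two and norm at most $C/n$. So $\operatorname{tr}(R'K_j)$ is within $C/n$ of $\tau_j:=\operatorname{tr}(RK_j)\in[0,Ck/n]$. Since $|a_j^\top Sf_l|\le L$ and $\delta\to0$, (A.8) becomes
$$\varepsilon_j^\top Rx_l=\tau_j\,a_j^\top Sf_l+O(\delta).$$

*Step 3: summation.* We have $\Gamma=\sum_j\tau_ja_ja_j^\top$. By (A.7) and (H1),
$$P_{il}=m_i^\top Rx_l+\sum_ja_{ij}\,\varepsilon_j^\top Rx_l=(\Gamma S)_{il}+O(\delta).$$
Also $\|\Gamma\|_\infty\le L^2\max_j\tau_j\le Ck/n$, which is at most $1/2$ after decreasing $c_0$. On the kernel of $\mathbf M$, which has dimension at least $k-L$, we have $|Xu|^2\le Cn|u|^2$. Hence $\operatorname{tr}\Gamma=n\operatorname{tr}R\ge ck$. □

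**Proof of Theorem 3.** (i) Put $B=I-W$ and $\widehat B=I-\widehat W$. In this model,
$$\Gamma=\tau B^{-2}+\operatorname{tr}(R_kV)I,\qquad\tau=\operatorname{tr}(R_kK_\epsilon).$$
Since $\bar K\preceq CK_\epsilon$, Proposition 3.1 gives $\tau\ge ck/n$. By (2.6) and (A.6), $|\widehat\tau\widehat B^{-2}-\tau B^{-2}|_{\max}\le C\delta$. Multiplying by $\widehat B^2$ on the left and by $B^2$ on the right gives $|\widehat\tau B^2-\tau\widehat B^2|_{\max}\le C\delta$.

For $\Delta=\sqrt{\widehat\tau}B-\sqrt\tau\widehat B$, we have
$$\widehat\tau B^2-\tau\widehat B^2=(\sqrt{\widehat\tau}+\sqrt\tau)\Delta-\sqrt{\widehat\tau}\,W\Delta-\sqrt\tau\,\Delta\widehat W .$$
The right side has entrywise norm at least $(1-\rho)\sqrt\tau\,|\Delta|_{\max}$. Thus $|\Delta|_{\max}\le C\delta/\sqrt\tau$. The diagonal entries of $\Delta$ equal $\sqrt{\widehat\tau}-\sqrt\tau$, and
$$\sqrt\tau(\widehat W-W)=\Delta-(\sqrt{\widehat\tau}-\sqrt\tau)B .$$
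Therefore $|\widehat W-W|_{\max}\le2|\Delta|_{\max}/\sqrt\tau\le C\delta/\tau\le C\sqrt{\log n/k}$.

(ii) Take $W^{(i)}=wE_i$, with $E_i$ as in the proof of Theorem 1(ii), $w=c\min\{1,\sqrt{\log n/d}\}$ and $c\le\min(\rho,1/4)$. The spatial covariance $(I-W^{(i)})^{-2}$ has two eigenvalues $(1\pm w)^{-2}\in[1/2,2]$, and all others equal $1$. The divergence of $d$ independent vectors with this covariance from standard Gaussian vectors is at most $Cdw^2$. For small $c$, Lemma 2 and (F3) give the result. □

**Proof of Theorem 4.** The true $W$ remains feasible under the sparsity restriction, so the proof of Theorem 3(i) applies. It gives $\|\widehat W-W\|_\infty\le Cs\sqrt{\log n/n}$ with probability tending to one. Moreover,
$$\widehat U-U=(W-\widehat W)(I-W)^{-1}U,\qquad\widehat Y-\zeta=(W-\widehat W)(I-W)^{-1}\zeta .$$
Since $\max_i|U_i|=O_P(\sqrt{\log n})$, we have $\max_i|\widehat U_i-U_i|\le h/2$ with probability tending to one. By Chebyshev's inequality, with probability tending to one, at least $n\phi(h/2)/2$ indices satisfy $|U_i-u|\le h/2$.

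Let $\omega_i$ be the kernel weights, normalized to sum to one. On the preceding events, $\max_i\omega_i\le C/(n\phi(h/2))$, and $\omega_i>0$ implies $|U_i-u|\le3h/2$. The slopes of $\psi$ lie between $\min(q,1-q)$ and $1$, so
$$\begin{aligned}\min(q,1-q)\,|\widehat\xi_q(u)-\xi_q(u)|\le{}&\Big|\sum_i\omega_i\psi(\zeta_i-\xi_q(U_i))\Big|+\sum_i\omega_i|\xi_q(U_i)-\xi_q(u)|\\&+\sum_i\omega_i|\widehat Y_i-\zeta_i| .\end{aligned}$$
The events, the weights and $\widehat W$ depend only on $(\epsilon_i)$. Given these curves, the first sum has independent centered terms and variance at most $L\max_i\omega_i$. The second sum is $O(h^\beta)$. The third has conditional mean at most $\sqrt L\,\|\widehat W-W\|_\infty/(1-\rho)$. Chebyshev's and Markov's inequalities complete the proof. □
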